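# A direct proof of strong convergence for fixed point and variational inequality problems in uniformly convex and 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Yu and Song on a viscosity iteration with errors in uniformly convex and 2-uniformly smooth Banach spaces. Under their conditions on the step sizes and coefficients, including the tacit condition that the coefficients sum to one, the iteration converges strongly to a fixed point of a strict pseudocontraction that solves a variational inequality for an inverse-strongly accretive mapping, provided such a point exists. The usual implicit approximating path is not needed. One inequality, proved by induction, gives both the convergence and the retraction that identifies the limit.

**Keywords:** Halpern iteration; asymptotic center; sunny nonexpansive retraction; strict pseudocontraction; variational inequality

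## 1 Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Recall that $A:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, iff

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\forall x,y\in C.$$

The variational inequality of Aoyama, Iiduka and Takahashi [1] asks for $p\in C$ with

$$\langle Ap,J(v-p)\rangle\ge0\quad\forall v\in C. \tag{1.1}$$

We write $\mathrm{BVI}(C,A)$ for its solution set, and $F(S)$ for the fixed point set of a mapping $S$.

Recall that a mapping is *nonexpansive* iff it is $1$-Lipschitz, and *$\kappa$-contractive* iff it is $\kappa$-Lipschitz with $0\le\kappa<1$. A mapping $S:C\to C$ is a *$\lambda$-strict pseudocontraction*, where $\lambda\in(0,1)$, iff $I-S$ is $\lambda$-inverse strongly accretive.

Following work of Iiduka and Takahashi [2] in Hilbert spaces, Yu and Song [3] approximated a point of $F(S)\cap\mathrm{BVI}(C,A)$ in uniformly convex and 2-uniformly smooth spaces. Their scheme is a viscosity version of Halpern's iteration $y_{n+1}=\alpha_nu+(1-\alpha_n)Vy_n$ for a nonexpansive mapping $V$; see [4–9] for these methods. Their proof quotes the convergence of an implicit path. For a constant anchor $u$, this path is $z_\tau=\tau u+(1-\tau)Vz_\tau$, and its convergence is Reich's theorem [10].

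The simplest earlier route known to us reduces the scheme to Halpern's iteration, as Suzuki [11] does, and then follows [6, 7], with Morales's proof of Reich's theorem ([12]; see [13, Section 3]). After the reduction, it has five parts:

1. construct the path;
2. minimize an asymptotic distance function to obtain a convergent subsequence of the path;
3. show that all cluster points of the path coincide;
4. compare $z_\tau$ with $y_n$, and interchange the limits in $\tau$ and $n$ using the uniform continuity of $J$ on bounded sets;
5. apply a recursive estimate to $y_n$.

In this paper, we prove the theorem of [3] by applying the minimization directly to weighted averages of $\|y_n-\cdot\|^2$. The recursive estimate, in the form (3.4) below, forces the minimum to be zero and $y_n$ to converge to the minimizer. Parts 1, 3 and 4 disappear, as does the subsequence in part 2. We use no weak compactness, Banach limits or continuity of $J$, and the retraction onto the solution set is constructed along the way.

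The contribution is inequality (3.4) and its use, in Steps 3 and 4 of the proof, which to our knowledge are new. The remaining ingredients are known. We credit them where they occur and include their proofs.

## 2 Preliminaries

From now on, $E$ is a real uniformly convex and 2-uniformly smooth Banach space. In particular, $E$ is strictly convex, and $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. With $K$ the smoothness constant of $E$, we have

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2\quad\forall x,y\in E. \tag{2.1}$$

The left inequality is a rearrangement of $2\langle x+y,Jx\rangle\le\|x+y\|^2+\|x\|^2$. The right inequality is the form in which $K$ is introduced in [3]; see [14]. If $K$ is defined instead by $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2$, the right inequality follows by applying the left one to $-y$. Any $K>0$ satisfying (2.1) will do below.

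Let $X\subset E$ be convex and $\emptyset\ne D\subset X$. A mapping $Q:X\to D$ is a *retraction* onto $D$ iff it fixes each point of $D$. It is *sunny* iff $Q(Qx+s(x-Qx))=Qx$ for all $x\in X$ and $s\ge0$ with $Qx+s(x-Qx)\in X$.

**Proposition 2.1** (cf. [15]) *For each $x\in X$, at most one $p\in D$ satisfies*

$$\langle x-p,J(v-p)\rangle\le0\quad\forall v\in D. \tag{2.2}$$

*A mapping $Q:X\to D$ is a sunny nonexpansive retraction onto $D$ iff $p=Qx$ satisfies (2.2) for every $x\in X$.*

*Proof* If $(x,p)$ and $(x',p')$ satisfy (2.2), take $v=p'$ and $v=p$, respectively, and add. This gives $\|p-p'\|^2\le\langle x-x',J(p-p')\rangle$, so $\|p-p'\|\le\|x-x'\|$. Hence $p$ is unique, and a mapping $Q$ satisfying (2.2) is nonexpansive. By uniqueness, it is a sunny retraction: $p=x$ satisfies (2.2) when $x\in D$, and (2.2) is preserved when $x-p$ is multiplied by $s\ge0$.

Conversely, let $Q$ be a sunny nonexpansive retraction and $p=Qx$. For $v\in D$ and $s\in(0,1)$,

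$$\|p-v\|=\|Q(p+s(x-p))-Qv\|\le\|p-v+s(x-p)\|.$$

By (2.1), $0\le\langle x-p,J(p-v)\rangle+K^2s\|x-p\|^2$. Let $s\to0$. □

We also need two elementary lemmas.

**Lemma 2.2** (cf. [7, 16]) *Let real sequences satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n+\varepsilon_n$, where $\{b_n\}$ is bounded, $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $\limsup a_n\le\limsup b_n$.*

*Proof* Put $B_m=\sup_{k\ge m}b_k$. By induction on $n\ge m$,

$$a_{n+1}\le B_m+|a_m-B_m|\prod_{k=m}^n(1-\theta_k)+\sum_{k=m}^n\varepsilon_k.$$

The product tends to $0$. Let $n\to\infty$ and then $m\to\infty$. □

The second lemma is Edelstein's asymptotic center argument [17], applied to averages.

**Lemma 2.3** *Let $\{y_k\}\subset E$ be bounded, and let each $\varphi_n$ be a finite convex combination of the functions $\|y_k-\cdot\|^2$. Then $\Phi=\limsup_n\varphi_n$ has exactly one minimizer on $E$.*

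*Proof* Given $R,\epsilon>0$, there is $\delta>0$ such that

$$\frac{\|x\|^2+\|y\|^2}{2}-\Big\|\frac{x+y}{2}\Big\|^2\ge\delta\quad\text{if }\|x\|,\|y\|\le R\text{ and }\|x-y\|\ge\epsilon. \tag{2.3}$$

Indeed, the left side is at least $(\|x\|-\|y\|)^2/4$. If it tended to $0$ along a sequence of such pairs, then along a subsequence $\|x\|$, $\|y\|$ and $\|(x+y)/2\|$ would have a common limit, at least $\epsilon/2$. The normalized pairs would contradict uniform convexity.

The function $\Phi$ is nonnegative, Lipschitz on bounded sets, and tends to infinity with the norm. So any minimizing sequence $\{w_j\}$ is bounded. If $\|w_i-w_j\|\ge\epsilon$, apply (2.3) to $y_k-w_i$ and $y_k-w_j$, average over $k$, and take upper limits:

$$\inf\Phi\le\Phi\Big(\frac{w_i+w_j}{2}\Big)\le\frac{\Phi(w_i)+\Phi(w_j)}{2}-\delta.$$

This is impossible for large $i,j$. Thus every minimizing sequence is Cauchy, which gives both existence and uniqueness. □

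## 3 Main results

**Theorem 3.1** (Yu and Song [3]) *Let $E$ be a uniformly convex and 2-uniformly smooth Banach space with smoothness constant $K$. Let $C\subset E$ be nonempty, closed and convex, with a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. Let $A:C\to E$ be $\alpha$-inverse strongly accretive, $S:C\to C$ a $\lambda$-strict pseudocontraction, and $f:C\to C$ $\kappa$-contractive. Suppose that $F:=F(S)\cap\mathrm{BVI}(C,A)\ne\emptyset$.*

*Fix $t\in(0,\lambda/K^2]$, $r\in(0,\alpha/K^2]$, $\mu\in(0,1)$ and a bounded sequence $\{e_n\}\subset E$. Put $S_t=(1-t)I+tS$. Let $\{x_n\}\subset C$ satisfy*

$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu S_tx_n+(1-\mu)Q_C(x_n-rAx_n)\big]+\gamma_nQ_Ce_n,\quad n\ge1,$$

*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, and*

(a) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(b) *$\sum\gamma_n<\infty$.*

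*Then there is a unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and $\{x_n\}$ converges strongly to the unique point $p$ with $p=Q_Ff(p)$.*

*Proof* **Step 1. Reduction to one nonexpansive mapping.** This is the reduction of [3], which rests on [1, 18, 19]. By (2.1),

$$\|(I-rA)x-(I-rA)y\|^2\le\|x-y\|^2-2r(\alpha-K^2r)\|Ax-Ay\|^2\le\|x-y\|^2.$$

The same computation applies to $S_t=I-t(I-S)$. So $T_1=S_t:C\to E$ and $T_2=Q_C(I-rA):C\to C$ are nonexpansive. Clearly $F(T_1)=F(S)$. Proposition 2.1, with $X=E$, $D=C$ and $x=p-rAp$, shows that $T_2p=p$ is equivalent to (1.1). Thus $F=F(T_1)\cap F(T_2)$.

To work on all of $E$, we compose with the retraction (cf. [20]) and put

$$V=\mu T_1Q_C+(1-\mu)T_2Q_C.$$

Then $V:E\to E$ is nonexpansive and fixes each $q\in F$. If $Vz=z$, then $z-q$ is a proper convex combination of $T_1Q_Cz-q$ and $T_2Q_Cz-q$, both of norm at most $\|z-q\|$. Strict convexity gives $z=T_1Q_Cz=T_2Q_Cz$. Hence $z\in C$, and then $z\in F$. Therefore $F(V)=F$, and

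$$x_{n+1}=\alpha_nf(x_n)+\beta_nVx_n+\gamma_nQ_Ce_n.$$

**Step 2. The Halpern sequence.** Fix $u\in C$ and define

$$y_1=u,\qquad y_{n+1}=\alpha_nu+(1-\alpha_n)Vy_n. \tag{3.1}$$

We recall the standard estimates of [5]. By induction, $\|y_n-q\|\le\|u-q\|$ for $q\in F$, so $M=\sup_n\|u-Vy_n\|$ is finite. Subtracting consecutive instances of (3.1) gives

$$\|y_{n+2}-y_{n+1}\|\le(1-\alpha_{n+1})\|y_{n+1}-y_n\|+M|\alpha_{n+1}-\alpha_n|.$$

By (a) and Lemma 2.2,

$$\|y_n-Vy_n\|\le\|y_n-y_{n+1}\|+M\alpha_n\to0. \tag{3.2}$$

**Step 3. The main inequality.** Average the squared distances to the iterates, using the coefficients of the iteration itself:

$$\varphi_1(w)=\|y_1-w\|^2,\qquad\varphi_{n+1}(w)=(1-\alpha_n)\varphi_n(w)+\alpha_n\|y_{n+1}-w\|^2. \tag{3.3}$$

We claim that, for all $q\in F$, $s\in(0,1)$ and $n\ge1$,

$$\boxed{\,s\|y_n-q\|^2+\varphi_n\big(q+s(u-q)\big)\le(1-s)\varphi_n(q)+c_qs^2\,} \tag{3.4}$$

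where $c_q=2K^2\|u-q\|^2$. For $n=1$, this reduces to $\|u-q\|^2\le c_q$, which is (2.1) with $x=0$.

For the inductive step, write $w=q+s(u-q)$, $a_n=\|y_n-q\|^2$ and $b_n=\langle u-q,J(y_n-q)\rangle$. Since $\|Vy_n-q\|\le\|y_n-q\|$,

$$a_{n+1}=\alpha_nb_{n+1}+(1-\alpha_n)\langle Vy_n-q,J(y_{n+1}-q)\rangle\le\alpha_nb_{n+1}+(1-\alpha_n)\frac{a_n+a_{n+1}}2.$$

Rearranging gives the first of the following inequalities, and (2.1) gives the second:

$$\begin{aligned}a_{n+1}&\le(1-\alpha_n)a_n+\alpha_n(2b_{n+1}-a_{n+1}),\\ \|y_{n+1}-w\|^2&\le a_{n+1}-2sb_{n+1}+c_qs^2.\end{aligned}$$

Multiply them by $s$ and $\alpha_n$, respectively, and add. The terms containing $b_{n+1}$ cancel. Adding $(1-\alpha_n)\varphi_n(w)$ to both sides and using the induction hypothesis, we obtain

$$\begin{aligned}sa_{n+1}+\varphi_{n+1}(w)&\le(1-\alpha_n)\big[sa_n+\varphi_n(w)\big]+\alpha_n\big[(1-s)a_{n+1}+c_qs^2\big]\\&\le(1-s)\varphi_{n+1}(q)+c_qs^2.\end{aligned}$$

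This proves (3.4).

**Step 4. Convergence of $\{y_n\}$ and construction of $Q_F$.** Let $z$ be the unique minimizer of $\Phi=\limsup_n\varphi_n$, given by Lemma 2.3. Since $\|y_n-Vz\|\le\|y_n-Vy_n\|+\|y_n-z\|$, (3.2) gives

$$\limsup_n\big(\|y_n-Vz\|^2-\|y_n-z\|^2\big)\le0.$$

By (3.3) and Lemma 2.2, $\limsup_n(\varphi_n(Vz)-\varphi_n(z))\le0$. Hence $\Phi(Vz)\le\Phi(z)$, and uniqueness gives $Vz=z$.

We may therefore take $q=z$ in (3.4). Dropping the first term on the left and using minimality, we find

$$\Phi(z)\le\Phi\big(z+s(u-z)\big)\le(1-s)\Phi(z)+c_zs^2.$$

So $\Phi(z)\le c_zs$ for every $s\in(0,1)$, that is, $\Phi(z)=0$. Dropping the second term instead now gives $\limsup_n\|y_n-z\|^2\le c_zs$ for every $s\in(0,1)$. Thus $y_n\to z$.

It follows that $\varphi_n(w)\to\|z-w\|^2$ for every $w$, by Lemma 2.2 applied to $\pm\varphi_n(w)$. For arbitrary $q\in F$, the limit of (3.4) is therefore

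$$s\|z-q\|^2+\|z-q-s(u-q)\|^2\le(1-s)\|z-q\|^2+c_qs^2.$$

By (2.1), the second term is at least $\|z-q\|^2-2s\langle u-q,J(z-q)\rangle$. Hence $2\langle z-u,J(z-q)\rangle\le c_qs$. Letting $s\to0$ gives

$$\langle u-z,J(q-z)\rangle\le0\quad\forall q\in F.$$

Since $u\in C$ was arbitrary, Proposition 2.1 shows that $Q_Fu:=z$ defines the unique sunny nonexpansive retraction of $C$ onto $F$.

**Step 5. Convergence of $\{x_n\}$.** We use Suzuki's comparison [11], which also absorbs the errors. The contraction $Q_Ff:C\to C$ has a unique fixed point $p$. Take $u=f(p)$ in (3.1), so that $y_n\to p$ by Step 4. Since $1-\alpha_n=\beta_n+\gamma_n$,

$$x_{n+1}-y_{n+1}=\alpha_n\big(f(x_n)-f(p)\big)+\beta_n(Vx_n-Vy_n)+\gamma_n(Q_Ce_n-Vy_n).$$

With $L=\sup_n\|Q_Ce_n-Vy_n\|<\infty$, it follows that

$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-y_n\|+\kappa\alpha_n\|y_n-p\|+L\gamma_n.$$

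Lemma 2.2, with $\theta_n=(1-\kappa)\alpha_n$, gives $\|x_n-y_n\|\to0$. Hence $x_n\to p$. □

**Remark 3.2** The statement differs from the printed Theorem 3.1 of [3] in three ways, none of which loses generality.

(i) The identity $\alpha_n+\beta_n+\gamma_n=1$ is not printed there, but it is used in the proof, beginning with the estimate of $\|x_{n+1}-x^*\|$. It cannot simply be omitted. With $\beta_n\equiv1/2$, a limit $p\in F$ would satisfy $p=p/2$, which is impossible if $0\notin F$.

(ii) In [3], $\lambda$ denotes both the pseudocontraction constant and the step size for $A$. We allow an independent step size $r$.

(iii) We make explicit that $x_n\in C$, without which the recursion is undefined. If $t\le1$, this holds automatically for every $x_1\in C$.

**Remark 3.3** The recursion (3.3) has the same form as the one for Nesterov's estimate sequences [21]. Averages were also used by Kohlenbach and Leuştean [22] to remove Banach limits from the proof in [6], but their argument still relies on the implicit path.

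## 4 Applications

We close with versions of the two applications in [3]. Throughout this section, $E$, $C$, $Q_C$, $f$, $\mu$, $\{e_n\}$, $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\gamma_n\}$ are as in Theorem 3.1.

**Theorem 4.1** *Let $S,T:C\to C$ be strict pseudocontractions with constants $\lambda$ and $\alpha$, respectively, and suppose that $F:=F(S)\cap F(T)\ne\emptyset$. Let $0<t\le\lambda/K^2$ and $0<r\le\min\{1,\alpha/K^2\}$. If $\{x_n\}\subset C$ satisfies*

$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu S_tx_n+(1-\mu)\big((1-r)x_n+rTx_n\big)\big]+\gamma_nQ_Ce_n,$$

*then $\{x_n\}$ converges strongly to the unique point $p=Q_Ff(p)$.*

*Proof* Apply Theorem 3.1 with $A=I-T$. Taking $v=Tp$ in (1.1) shows that $\mathrm{BVI}(C,A)=F(T)$. Since $r\le1$, we have $Q_C(I-rA)=(1-r)I+rT$. □

Recall that an operator $B$ is $m$-accretive iff, for every $\rho>0$, its resolvent $R_\rho=(I+\rho B)^{-1}$ is a nonexpansive mapping defined on all of $E$. The resolvent takes values in the domain of $B$, and $F(R_\rho)=B^{-1}(0)$.

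**Theorem 4.2** *Let $A:C\to E$ be $\alpha$-inverse strongly accretive, let $B$ be $m$-accretive with domain contained in $C$, and suppose that $F:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Let $\rho>0$ and $0<r\le\alpha/K^2$. If $\{x_n\}\subset C$ satisfies*

$$x_{n+1}=\alpha_nf(x_n)+\beta_n\big[\mu R_\rho x_n+(1-\mu)(x_n-rAx_n)\big]+\gamma_nQ_Ce_n,$$

*then $\{x_n\}$ converges strongly to the unique point $p=Q_Ff(p)$.*

*Proof* From the definition of $V$ onward, the proof of Theorem 3.1 applies to any nonexpansive $T_1:C\to E$ and $T_2:C\to C$ with $F=F(T_1)\cap F(T_2)\ne\emptyset$. Take $T_1=I-rA$ and $T_2=R_\rho|_C$, and interchange $\mu$ and $1-\mu$. □
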